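# A short proof of the minimax bracket for average treatment effects with discrete adjustment and bounded heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

CausalSmith [2026] brackets the minimax mean-squared error for an average treatment effect with $n$ observations, $d$ adjustment cells, fixed overlap, outcome scale $M$, and heterogeneity radius $\sigma$. This paper gives a short, self-contained proof of that bracket on its entire parameter range. The upper bound follows from one ratio estimator, whose weights come from the Taylor series of the cosine. The lower bound follows from two explicit random-sign priors, one analyzed by counting collisions and the other by shifting a contour. No Chebyshev approximation, sample splitting, factorial covariance calculation, or moment matching is needed. The same estimates also close the gap in the bracket: the minimax risk has order

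$$M^2\left[\frac1n+\min\Big(1,\frac d{n^2}\Big)+\sigma^2\min\Big\{1,\frac{d^2}{n^2\log^2(e+\sigma^2d)}\Big\}\right].$$

## 1 Introduction

When a discrete confounder has many levels, many sampled cells contain only one treatment arm and provide no treated-control contrast. The cost of these missing contrasts depends on how much the cell effects vary. The main theorem of CausalSmith [2026, Theorem 4] bounds this cost from both sides, for real outcomes and arbitrary cell masses. Its proof analyzes two different estimators and transports several binary lower bounds into the real-outcome model. Two observations allow a much shorter argument.

For the upper bound, give each cell contrast a weight that vanishes when either arm is empty. The ideal expected weight is the expected cell size. Under Poisson sampling, the relative shortfall caused by an arm of intensity $s$ can be made equal to

$$e^{-s}\,\frac{2(1-\cos\sqrt{Ks})}{Ks},$$

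where $K$ is a tuning parameter. This quantity lies between $0$ and $\min\{e^{-s},4/(Ks)\}$. The first bound gives the collision rate, and the second gives the logarithmic gain.

For the lower bound, give each cell a random effect sign and a treated intensity proportional to $1+Z^2$, where $Z$ has a fixed heavy-tailed law. Let the conditional mean of the sign oscillate with $Z$. A residue calculation shows that the average effect is nonzero. A contour shift shows that the counts are almost uninformative about the sign whenever the cell contains a treated observation.

**Theorem map.** Theorem 1 bounds the risk of the ratio estimator for every $K>0$. Theorem 2 contains the two lower bounds. Theorem 3 is the bracket of CausalSmith [2026], and Corollary 1 gives the exact order. The appendices contain all proofs.

## 2 Related work

Zeng et al. [2024] developed the minimax theory of high-dimensional discrete adjustment for binary outcomes. They proved the lower bound $n^{-1}+d^2/(n\log n)^2$ under unrestricted heterogeneity and obtained the rate $n^{-1}+d/n^2$ under homogeneity. Tan and Syrgkanis [2026, Section 6.2] report a matching unrestricted upper bound, using the heavy–light polynomial method of Jiao et al. [2015] and Wu and Yang [2016]. The closest work is CausalSmith [2026], which gives the only earlier proof of the radius-indexed bracket that I know. The table compares the two proofs, using that paper's lemma numbers.

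| Component | CausalSmith [2026] | This paper |
|---|---|---|
| Logarithmic upper bound | pilot split, Chebyshev factorial statistics, covariance expansions (Lemmas 7–11, 13) | one ratio estimator, $K\asymp\log(en)$ |
| Collision upper bound | second estimator, reciprocal occupancy bound (Lemmas 6, 12) | the same risk inequality, $K=1$ |
| Homogeneous lower bound | chi-square mixture bound, parametric bound, capping (Lemmas 2–4, 14, 15) | one collision count |
| Radius lower bound | moment matching on a grid, conditioning, channel transport (Lemmas 5, 16, 17) | one explicit prior, one contour shift |

Several ingredients are borrowed. At $K=0$ the weights below are the occupancy weights of Zeng et al. [2024]. That paper is also the source of three features of the radius prior: arm intensities on an affine line, a change of measure to control total mass, and an extra anchor cell. The homogeneous prior is a variant of the sign prior in CausalSmith [2026, Lemma 3], attributed there to Zeng et al.

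Correcting for unseen categories by a signed function of the counts follows Valiant and Valiant [2011] and Wu and Yang [2019]. Orlitsky et al. [2016] use entire functions in place of polynomials for this purpose. Oscillating perturbations are classical in deconvolution lower bounds [Fan, 1991], and Polyanskiy et al. [2017] and Polyanskiy and Wu [2019] apply complex analysis to estimating the unseen. What is new here is the particular weight function, the oscillating prior, and the resulting short analysis.

## 3 Setup and assumptions

Fix $0<\epsilon<1/2$. Throughout, $n,d\ge1$ are integers, $M\ge1$, and $0\le\sigma\le2$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\epsilon$.

An observation is $O=(X,A,Y)\in\{1,\dots,d\}\times\{0,1\}\times\mathbb R$. Write $p_k=P(X=k)$. Cells with $p_k=0$ are omitted from all sums and conditions. For the other cells, put

$$\pi_k=P(A=1\mid X=k),\qquad \mu_{ak}=E[Y\mid A=a,X=k].$$

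The average treatment effect and the cell deviations are

$$\tau=\tau(P)=\sum_kp_k(\mu_{1k}-\mu_{0k}),\qquad \delta_k=\mu_{1k}-\mu_{0k}-\tau .$$

**Definition 1** (Model class). *The class $\mathcal P_{d,\epsilon,M,\sigma}$ consists of the laws with $Y=Y(A)$ and $(Y(0),Y(1))\perp A\mid X$ such that, for all $a$ and $k$,*

$$\epsilon\le\pi_k\le1-\epsilon,\quad |\mu_{ak}|\le M/2,\quad \operatorname{Var}(Y\mid A=a,X=k)\le M^2,\quad |\delta_k|\le\sigma M .$$

Any observed law satisfying these inequalities comes from a member of the class: draw $A$, $Y(0)$, and $Y(1)$ independently given $X$. It therefore suffices to specify observed laws.

**Definition 2** (Minimax risk). *For $n$ independent observations, let*

$$\mathsf R=\inf_T\ \sup_{P\in\mathcal P_{d,\epsilon,M,\sigma}}E_P\big[(T-\tau(P))^2\big],$$

*where $T$ ranges over measurable estimators with values in $[-M,M]$.*

The rates are expressed through

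$$L=\log(en),\qquad \Lambda=\log(e+\sigma^2d),\qquad \rho(K)=\min\Big\{1,\frac d{nK}\Big\}.$$

Dividing outcomes by $M$ divides $\mathsf R$ by $M^2$. All proofs therefore take $M=1$, so that $|\tau|\le1$.

## 4 Estimator and upper bounds

For real $K>0$ and integers $j,j_0,j_1\ge0$, define

$$g(j)=\frac{2(-K)^j\,j!}{(2j+2)!},\qquad W(j_0,j_1)=j_0\{1-g(j_1)\}+j_1\{1-g(j_0)\}.$$

Since $g(0)=1$, the weight $W$ vanishes when either argument is zero.

**Algorithm 1** (Ratio estimator $T_K$).

1. From the first $m$ observations, compute the arm-cell counts $N_{ak}$ and the weights $W_k=W(N_{0k},N_{1k})$. Let $D_k$ be the treated sample mean minus the control sample mean in cell $k$, or $0$ if an arm is empty.
2. Let $\tilde\tau_m$ be $\sum_kW_kD_k/\sum_kW_k$ clipped to $[-M,M]$, or $0$ if the denominator vanishes.
3. Output $T_K=\sum_{m=0}^n\Pr(N=m)\,\tilde\tau_m$, where $N\sim\operatorname{Poisson}(n/2)$.

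The estimator is nonrandomized, measurable, and $[-M,M]$-valued. The last step allows an analysis with independent cells, which rests on the following calculation.

**Lemma 1** (One-cell moments). *Let $N_0,N_1$ be independent Poisson variables with means $s_0,s_1\ge\epsilon x$, where $x=s_0+s_1>0$. Put $W=W(N_0,N_1)$, $w=EW$, and*

$$\gamma=\operatorname{Var}W+E\Big[\frac{W^2}{N_0+1}+\frac{W^2}{N_1+1}\Big].$$

*Then*

$$\frac{\epsilon x^2}{1+x}\le w\le x,\qquad x-w\le\frac4{\epsilon K},\qquad \gamma\lesssim\min\{x+e^{4K},\ e^{4K}w\}.$$

**Theorem 1** (Upper bound). *For every $K>0$ and every $P\in\mathcal P_{d,\epsilon,M,\sigma}$,*

$$E_P\big[(T_K-\tau)^2\big]\lesssim M^2\Big\{\frac1n+e^{4K}\frac d{n^2}+\sigma^2\rho(K)^2\Big\}.$$

Increasing $K$ lowers the heterogeneity term and raises the collision term. The coefficient of $1/n$ does not depend on $K$.

## 5 Lower bounds

Both lower bounds use a standard form of Le Cam's method with two priors; see Tsybakov [2009, Section 2.7.4].

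**Lemma 2** (Two priors). *For each $\theta\in\{-1,+1\}$, draw a random law $P\in\mathcal P_{d,\epsilon,M,\sigma}$. Given $P$, draw independent observations $O_1,O_2,\dots$ from $P$ and an independent sample size $N$. Let $Q_\theta$ be the marginal law of the finite sequence $(O_1,\dots,O_N)$. Suppose that $\mathrm{KL}(Q_+\|Q_-)\le1/8$ and that, for some $\Delta\ge0$ and both signs,*

$$\Pr\nolimits_\theta\{N\ge n,\ \theta\tau(P)\ge\Delta\}\ge3/4 .$$

*Then $\mathsf R\ge\Delta^2/8$.*

The radius prior is built from one pair of random variables. Put $\kappa=1-2\epsilon$ and

$$\phi(z)=\frac{e^{iz}}{(1-iz)^2}.$$

Let $Z$ have density $(2/\pi)(1+z^2)^{-2}$ on $\mathbb R$, and let $\xi\in\{-1,+1\}$ satisfy

$$E[\xi\mid Z]=(1+Z^2)\operatorname{Re}\phi(Z).$$

This is possible because $|\phi(z)|=1/(1+z^2)$ for real $z$. Set $\omega=2(1+Z^2)+\kappa$. The law of $(\xi,\omega)$ depends only on $\epsilon$.

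**Lemma 3** (Hidden sign). *One has $E\omega=4+\kappa$ and $E[\xi\omega]=\kappa/(2e)$. For $K>0$, put*

$$b=\frac1{16K},\qquad s_1(z)=b(1+z^2),\qquad s_0(z)=b(1+z^2+\kappa).$$

*Given $(Z,\xi)$, let $N_0,N_1$ be independent Poisson variables with means $s_0(Z),s_1(Z)$. Then the posterior mean $\beta=E[\xi\mid N_0,N_1]$ satisfies*

$$E\big[N_1|\beta|\big]\le\frac{e^{-K}}{8K}.$$

The cell intensity is $b\omega$, so the sign has a positive mass-weighted mean. The last inequality says that almost all of this imbalance lies in cells with no treated observation.

**Theorem 2** (Lower bounds). *For all admissible $n,d,M,\sigma$,*

$$\text{(a)}\quad \mathsf R\gtrsim M^2\Big\{\frac1n+\min\Big(1,\frac d{n^2}\Big)\Big\},\qquad\qquad \text{(b)}\quad \mathsf R\gtrsim M^2\sigma^2\rho(\Lambda)^2 .$$

## 6 Main bracket and matched rate

Theorems 1 and 2 yield Theorem 4 of CausalSmith [2026].

**Theorem 3** (Minimax bracket). *For each $0<\epsilon<1/2$ there are constants $0<c_\epsilon\le1\le C_\epsilon$ such that, for all $n,d\ge1$, $M\ge1$, and $0\le\sigma\le2$,*

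$$c_\epsilon M^2\ell_{n,d,\sigma}\le\mathsf R\le C_\epsilon M^2r_{n,d,\sigma},$$

*where*

$$\ell_{n,d,\sigma}=\frac1n+\min\Big(1,\frac d{n^2}\Big)+\sigma^2\min\Big\{1,\frac{d^2}{n^2\log^2(en)}\Big\},$$

$$r_{n,d,\sigma}=\frac1n+\min\Big\{1,\ \frac{d^2}{n^2\log^2(en)},\ \sigma^2+\frac d{n^2}\Big\}.$$

*The upper bound is attained by one of $0$, $T_{L/16}$, and $T_1$, chosen from $(n,d,\sigma)$ alone.*

A different choice of $K$ makes the two sides agree.

**Corollary 1** (Exact order). *On the same parameter range,*

$$\mathsf R\asymp M^2\Big\{\frac1n+\min\Big(1,\frac d{n^2}\Big)+\sigma^2\rho(\Lambda)^2\Big\}.$$

## 7 Discussion and limitations

Corollary 1 determines the rate in the shrinking-radius region left open in CausalSmith [2026, Remark 1]. Neither side of the bracket is sharp throughout that region. For example, take $M=1$, $d=n$, and $\sigma^2=L^4/n$, with $n\to\infty$. Then $\ell_{n,d,\sigma}\asymp L^2/n$ and $r_{n,d,\sigma}\asymp L^4/n$, while $\mathsf R\asymp L^4/(n\log^2L)$.

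As in the original theorem, overlap is fixed and the estimator may use $M$ and $\sigma$. The estimator differs from the selector of CausalSmith [2026], which is not reanalyzed here. Constants have not been optimized, and the proofs have not been machine-checked.

# Appendices

## A Proofs for upper bounds

*Proof of Lemma 1.* For $J\sim\operatorname{Poisson}(s)$ with $s>0$, the cosine series gives

$$F(s):=Eg(J)=e^{-s}\sum_{j\ge0}\frac{2(-Ks)^j}{(2j+2)!}=e^{-s}\,\frac{2(1-\cos\sqrt{Ks})}{Ks}.$$

Since $0\le2(1-\cos t)\le\min(t^2,4)$, we have $0\le F(s)\le\min\{e^{-s},4/(Ks)\}$. By independence, $x-w=s_0F(s_1)+s_1F(s_0)$. Hence

$$0\le x-w\le\min\{xe^{-\epsilon x},\ 4/(\epsilon K)\}.$$

Together with $1-e^{-\epsilon x}\ge\epsilon x/(1+x)$, this proves the claims about $w$.

For the variance, $(2j+2)!\ge2(j!)^2$ gives $|g(j)|\le K^j/j!\le e^{2K}2^{-j}$. Thus

$$Eg(N_a)^2\le e^{4K}E4^{-N_a}\le e^{4K}e^{-3\epsilon x/4}.$$

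Write $W=N_0+N_1-G$, where $G=N_0g(N_1)+N_1g(N_0)$. Since $EN_a^2\le x+x^2$,

$$EG^2\le4(x+x^2)e^{-3\epsilon x/4}e^{4K}\lesssim e^{4K}.$$

Now $\operatorname{Var}W\le2x+2EG^2$. Also $E[1/(N_1+1)]=(1-e^{-s_1})/s_1\le1/(\epsilon x)$, so

$$E\frac{W^2}{N_1+1}\le3\Big\{x+\frac{x+x^2}{\epsilon x}+EG^2\Big\}.$$

The same bound holds for the other arm. Therefore $\gamma\lesssim x+e^{4K}$.

If $x\ge1$, then $w\ge\epsilon x/2$, and $\gamma\lesssim e^{4K}w$ follows. If $x<1$, use $|W|\le4e^{2K}N_0N_1$, which holds because $|1-g|\le2e^{2K}$ and $W=0$ unless both counts are positive. This gives

$$\gamma\le3EW^2\le48e^{4K}(x+x^2)^2\lesssim e^{4K}w.\qquad\square$$

*Proof of Theorem 1.* **Step 1: Poisson sampling.** Extend the sample to an infinite independent sequence. Let $N$ be an independent Poisson variable with mean $\lambda=n/2$. Then $T_K=E[\tilde\tau_N\mathbf 1\{N\le n\}\mid O_1,\dots,O_n]$, so Jensen's and Chebyshev's inequalities give

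$$E(T_K-\tau)^2\le E(\tilde\tau_N-\tau)^2+\Pr(N>n)\le E(\tilde\tau_N-\tau)^2+2/n .$$

In the first $N$ observations, different cells are independent. The counts $N_{ak}$ are independent Poisson variables with means $\lambda P(X=k,A=a)$. Apply Lemma 1 to cell $k$ with $x_k=\lambda p_k$, and call the resulting quantities $w_k$ and $\gamma_k$. By that lemma and Cauchy–Schwarz, $v=\sum_kw_k$ satisfies

$$\frac{\epsilon\lambda^2}{d+\lambda}\le v\le\lambda,\qquad \lambda-v\le\frac{4d}{\epsilon K}.\tag{1}$$

**Step 2: The ratio.** Put $U=\sum_kW_k(D_k-\tau)$ and $V=\sum_kW_k$, so that $EV=v$. Clipping cannot increase the distance to $\tau$, so $|V|\,|\tilde\tau_N-\tau|\le|U|$. Since $|\tilde\tau_N-\tau|\le2$ and $v\le|V|+|V-v|$,

$$v\,|\tilde\tau_N-\tau|\le|U|+2|V-v| .$$

Given positive counts in cell $k$, the variable $D_k-\tau$ has mean $\delta_k$ and variance at most $\sum_a1/N_{ak}\le\sum_a2/(N_{ak}+1)$. As $|\delta_k|\le2$, the law of total variance gives $\operatorname{Var}\{W_k(D_k-\tau)\}\le4\gamma_k$. By independence of the cells,

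$$E(\tilde\tau_N-\tau)^2\le\frac{2(EU)^2}{v^2}+\frac{16}{v^2}\sum_k\gamma_k .\tag{2}$$

**Step 3: Bias.** Since $\sum_kx_k\delta_k=0$,

$$EU=\sum_kw_k\delta_k=-\sum_k(x_k-w_k)\delta_k .$$

Both $w_k$ and $x_k-w_k$ are nonnegative. Hence, by (1),

$$\frac{|EU|}v\le\frac{\sigma\min(v,\lambda-v)}v\le\frac{2\sigma(\lambda-v)}\lambda\lesssim\sigma\rho(K).$$

**Step 4: Variance.** If $d\le n$, then $v\gtrsim n$ and $\sum_k\gamma_k\lesssim n+e^{4K}d$. If $d>n$, then $v\gtrsim n^2/d$ and $\sum_k\gamma_k\lesssim e^{4K}v$. In either case,

$$\frac1{v^2}\sum_k\gamma_k\lesssim\frac1n+e^{4K}\frac d{n^2}.$$

Substitution in (2) completes the proof. $\square$

## B Proofs for lower bounds

*Proof of Lemma 2.* Given an estimator $T$, let $H=\{N\ge n,\ T(O_1,\dots,O_n)>0\}$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives $Q_+(H^c)+Q_-(H)\ge3/4$. One of these two error events therefore has probability at least $3/8$ under its sign $\theta$. Its intersection with $\{N\ge n,\ \theta\tau(P)\ge\Delta\}$ has probability at least $1/8$, and there $|T-\tau(P)|\ge\Delta$. The risk of $T$ averaged over that prior is thus at least $\Delta^2/8$. $\square$

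*Proof of Lemma 3.* The density of $Z$ gives $E(1+Z^2)=2$, so $E\omega=4+\kappa$. For bounded measurable real $f$,

$$E\big[\xi(1+Z^2)f(Z)\big]=\frac2\pi\operatorname{Re}\int_{\mathbb R}\phi(z)f(z)\,dz .\tag{3}$$

On the closed upper half-plane, $\phi$ is analytic and $|\phi(z)|\le|z+i|^{-2}$. Closing the contour there gives

$$\int_{\mathbb R}\phi(z)\,dz=0,\qquad \int_{\mathbb R}\frac{\phi(z)}{1+z^2}\,dz=\pi\phi(i)=\frac\pi{4e}.$$

Thus $E[\xi(1+Z^2)]=0$ and $E\xi=1/(2e)$, whence $E[\xi\omega]=\kappa/(2e)$.

Let $q_j(s)=e^{-s}s^j/j!$, and define the entire functions $f_{jl}(z)=q_j(s_1(z))\,q_l(s_0(z))$. The identity $jq_j(s)=sq_{j-1}(s)$ and (3) give

$$E\big[N_1|\beta|\big]=\sum_{j\ge1,\,l\ge0}j\,\big|E[\xi f_{jl}(Z)]\big|\le\frac{2b}\pi\sum_{j,l\ge0}\Big|\int_{\mathbb R}\phi(z)f_{jl}(z)\,dz\Big| .\tag{4}$$

For complex $s$, one has $\sum_j|q_j(s)|=e^{|s|-\operatorname{Re}s}$. Each $s_a(z)$ is a positive constant plus $bz^2$. So for $z=t+iy$ with $y\ge0$,

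$$|s_a(z)|-\operatorname{Re}s_a(z)\le b\big(|z|^2-\operatorname{Re}z^2\big)=2by^2 .$$

Since also $|\phi(z)|\le e^{-y}/(1+t^2)$,

$$\sum_{j,l\ge0}|\phi(z)f_{jl}(z)|\le\frac{e^{-y+4by^2}}{1+t^2}.\tag{5}$$

By Cauchy's theorem, each integral in (4) can be moved to the line $y=2K$; the vertical sides vanish by (5). On that line $-y+4by^2=-K$. Integrating (5) in $t$ bounds (4) by $2be^{-K}=e^{-K}/(8K)$. $\square$

*Proof of Theorem 2.* Let $B_\mu$ be the law on $\{-1,+1\}$ with mean $\mu$. Its variance is at most $1$, and

$$\mathrm{KL}(B_\mu\|B_{-\mu})=\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2\qquad(|\mu|\le1/2).\tag{6}$$

Call $(X_i,A_i)_{i\le N}$ the design. In both constructions, the joint law of the design and the latent variables does not depend on $\theta$. By the chain rule, $\mathrm{KL}(Q_+\|Q_-)$ is then the expected divergence between the outcome laws given the design.

**Part (a).** Take $N=n$, uniform cell masses, and independent fair signs $\zeta_1,\dots,\zeta_d$. Define $\eta>0$ by

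$$\eta^2=\tfrac1{32}\max\{1/n,\ \min(1,d/n^2)\}.$$

Let the outcome law in arm $a$ of cell $k$ be $B_{\mu_{ak}}$, with

$$\pi_k=\frac{1+\kappa\zeta_k}2,\qquad \mu_{ak}=\frac{\theta\eta}2\{\kappa(2a-1)-\zeta_k\}.$$

Then $\pi_k\in\{\epsilon,1-\epsilon\}$, $|\mu_{ak}|\le\eta\le1/2$, and every cell effect equals $\theta\kappa\eta$. The law belongs to the class for every $\sigma$.

Given the design, the signs remain independent, so the divergence is a sum over cells. If cell $k$ contains exactly one observation, in arm $a$, then $\zeta_k$ has posterior mean $\kappa(2a-1)$. That outcome has law $B_0$ under both hypotheses and contributes nothing. Any other cell contributes at most $4\eta^2$ per observation, by (6) and joint convexity of the divergence.

An observation shares its cell with probability at most $\min(1,n/d)$. Therefore

$$\mathrm{KL}(Q_+\|Q_-)\le4\eta^2\,n\min(1,n/d)\le1/8 .$$

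Lemma 2 with $\Delta=\kappa\eta$ proves (a).

**Part (b).** Let $(Z_k,\xi_k,\omega_k)$, $k<d$, be independent copies of $(Z,\xi,\omega)$. By Lemma 3 and the weak law of large numbers, there is $d_0=d_0(\epsilon)$ such that, for $d\ge d_0$, with probability at least $7/8$,

$$\sum_{k<d}\omega_k\le5d,\qquad \sum_{k<d}\xi_k\omega_k\ge\kappa d/6 .\tag{7}$$

If $d<d_0$, then $\sigma^2\rho(\Lambda)^2\le4d_0^2/n$, and (b) follows from (a). Assume $d\ge d_0$.

*The prior.* Use Lemma 3 with $K=\Lambda\ge1$, and put $\eta=\sigma/4$. Set $s_{ak}=s_a(Z_k)$ for $k<d$, and $s_{0d}=s_{1d}=5n$. Define

$$S=\sum_{a,k}s_{ak}=10n+b\sum_{k<d}\omega_k,\qquad P(X=k,A=a)=s_{ak}/S .$$

Treated outcomes in cell $k<d$ have law $B_{\theta\eta\xi_k}$. All other outcomes are zero.

Every propensity lies in $[1/(2+\kappa),1/2]$. Overlap holds because $1-\epsilon(2+\kappa)=(1-\epsilon)\kappa>0$. Moreover $|\mu_{ak}|\le\eta\le1/2$ and $|\delta_k|\le2\eta\le\sigma$. Thus every realization belongs to the class.

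*Separation.* Let $N\sim\operatorname{Poisson}(S)$. Given the latent variables, the counts $N_{ak}$ are independent Poisson variables with means $s_{ak}$. Chebyshev's inequality for the count in cell $d$ gives $\Pr(N<n)\le10n/(9n)^2<1/8$. On the event (7),

$$\theta\tau(P)=\frac{\eta b}S\sum_{k<d}\xi_k\omega_k\ge\frac{\sigma\kappa}{24}\cdot\frac d{160n\Lambda+5d}=:\Delta ,$$

and $\Delta\gtrsim\sigma\rho(\Lambda)$. This verifies the probability condition of Lemma 2.

*Divergence.* Given the latent variables, the design has probability $(N!)^{-1}\prod_{a,k}e^{-s_{ak}}s_{ak}^{N_{ak}}$, which factors over cells. So given the design, the $\xi_k$ are independent with means $\beta_k=E[\xi_k\mid N_{0k},N_{1k}]$. The $j=N_{1k}$ treated outcomes of cell $k<d$ then have law

$$(1-|\beta_k|)\,\frac{B_\eta^{\otimes j}+B_{-\eta}^{\otimes j}}2+|\beta_k|\,B_{\theta\eta\operatorname{sgn}\beta_k}^{\otimes j}.$$

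Only the last component depends on $\theta$. Joint convexity, (6), and Lemma 3 give

$$\mathrm{KL}(Q_+\|Q_-)\le4\eta^2\sum_{k<d}E\big[N_{1k}|\beta_k|\big]\le\frac{\sigma^2d\,e^{-\Lambda}}{32\Lambda}\le\frac1{32}.$$

Lemma 2 proves (b). $\square$

## C Proofs of the main results

*Proof of Theorem 3.* Since $e+\sigma^2d\le e^2d$, we have $\Lambda\le2+\log d\le2\sqrt d$. If $d\le n^2$, then $\Lambda\le2L$. If $d>n^2$, then $d/(n\Lambda)\ge1/2$. In both cases $\rho(\Lambda)\ge\rho(L)/2$. Averaging the two parts of Theorem 2 gives the lower bound.

For the upper bound, the zero estimator has risk at most $1$, and Theorem 1 shows that $T_1$ has risk $\lesssim1/n+\sigma^2+d/n^2$. For $K=L/16$, the inequality $L^2\le8e^{L/2}$ gives

$$e^{4K}\frac d{n^2}=\frac d{nL}\cdot\frac{Le^{L/4}}n\le\frac{d^2}{n^2L^2}+\frac{L^2e^{L/2}}{n^2}\le\frac{d^2}{n^2L^2}+\frac{8e}n .$$

Since $\sigma\le2$, the estimator $T_{L/16}$ has risk $\lesssim1/n+d^2/(nL)^2$. Choose the estimator corresponding to the smallest entry of the minimum in $r_{n,d,\sigma}$. Finally, decrease $c_\epsilon$ and increase $C_\epsilon$ if needed so that $c_\epsilon\le1\le C_\epsilon$. $\square$

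*Proof of Corollary 1.* The lower bound is Theorem 2. For the upper bound, use the zero estimator if $d>n^2$, and $T_1$ if $d\le n^2$ and $\rho(\Lambda)=1$. In the remaining case, $d\le n^2$ and $\rho(\Lambda)=d/(n\Lambda)$. Take $K=\Lambda/8$. Then $\rho(K)\le8\rho(\Lambda)$ and

$$e^{4K}\frac d{n^2}\le\frac{8e^\Lambda}{\Lambda^2}\cdot\frac d{n^2}\le8e\,\frac d{n^2}+8\sigma^2\rho(\Lambda)^2 .$$

Theorem 1 gives the claim. $\square$
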